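# How Much Signal Does Monge Alignment Need? Sharp Thresholds for the Plug-in Wasserstein Barycenter and a Complex-Weighted Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monge Alignment reduces the shift between recordings by filtering each of them onto the Wasserstein barycenter of the source domains. Its operator-norm guarantees require a signal length $n_\ell$ linear in the number of channels $n_c$, but they replace the barycenter by one fixed-point step. We show that this restriction cannot be removed. With the exact barycenter and six sources of bounded condition number, Spatial Monge Alignment (SMA) can have constant error up to $n_\ell=n_c^{3/2-\varepsilon}$. Spatio-Temporal Monge Alignment (STMA) can have constant error up to $n_\ell=n_c^{2-\varepsilon}$, whatever the filter size. Both exponents are sharp. The loss is caused by the plug-in principle and can be avoided. Averaging segments of the signal with suitable complex weights gives a polynomial-time estimator of the exact mapping. It attains the optimal rate $\sqrt{n_c/n_\ell}$ as soon as $n_\ell\ge Cn_c$, up to logarithms when the signals are correlated in time.

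## 1 Introduction

Predictors trained on multichannel recordings often degrade on a new subject or device. Monge Alignment (Gnassounou et al., 2023, 2024) models each domain as a stationary Gaussian signal and transports it onto a common reference, the Wasserstein barycenter of the sources. The basic statistical question is how long the recordings must be for this mapping to be learned.

**From one iteration to the exact barycenter.** Flamary et al. (2019) proved operator-norm concentration for the Monge mapping between two Gaussian distributions. Gnassounou et al. (2024) extended it to several domains and to estimated cross-power spectral densities (cross-PSDs). Since the barycenter iteration is not a contraction, they analyze only its first step.

The exact barycenter is well understood in Hilbertian and trace norms (Kroshnin et al., 2021; Altschuler et al., 2021; Santoro and Panaretos, 2023). Its Frobenius stability shows that $n_\ell\gg n_c^2$ independent samples suffice, whereas each covariance needs only $n_\ell\gg n_c$.

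Kim et al. (2026) assert that the linearized barycenter equation is invertible on all bounded self-adjoint operators of a Hilbert space. By taking direct sums, this would close the gap in favor of $n_c$. Remark 10 gives a counterexample to that assertion.

**Bias in high dimension.** Nonlinear means of sample covariances are biased when the dimension is large (Lodhia et al., 2019). Bias reduction is available for functionals that are smooth in operator norm (Koltchinskii and Zhilova, 2021), but the barycenter does not have this property uniformly in the dimension. Complex numbers were used to cancel bias by Stefanski (1989), who adds imaginary noise to a normal mean. The weights used here come from the zeros of the truncated exponential, a classical object (Szegő, 1924).

**Contributions.**

- We prove that ordinary sampling noise makes the plug-in mapping inconsistent far beyond $n_\ell\asymp n_c$ (Theorem 5). For SMA, this mapping is the maximum likelihood estimator.
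- We give upper bounds with the same exponents (Theorem 6).
- We introduce Complex-weighted Monge Alignment (CMA), which closes the gap (Theorem 7).

| Method | Reference | White signals | Correlated signals |
|---|---|---|---|
| Gnassounou et al. (2024) | one step | $O(n_c)$ | $O(n_c)$ |
| SMA and STMA (Theorems 5, 6) | exact | $n_c^{3/2}$ | $n_c^{2}$ |
| CMA (Theorem 7) | exact | $O(n_c)$ | $O(n_c\log n_c)$ |

*Table 1: Signal length needed for a fixed small error. The second row gives the worst-case exponents over all fixed condition numbers.*

**Paper outline.** Section 2 recalls the model. Section 3 extends the barycenter to complex inputs. Section 4 presents CMA and the three theorems. The proofs are in the Supplementary Materials.

**Notations.** The operator, Schatten-4 and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_4$ and $\|\cdot\|_F$. The norm of a tuple is the largest norm of its components. $\mathcal H[a,b]$ is the set of Hermitian matrices with spectrum in $[a,b]$. The sources have indices $k=1,\dots,n_d$, the target has index $0$, and $\langle Z_k\rangle=n_d^{-1}\sum_{k\ge1}Z_k$. Unless stated otherwise, the positive constants $c,C$ depend only on the parameters $\kappa,\gamma,\rho$ below, and may change from line to line.

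## 2 Optimal Transport between Gaussian signals

### 2.1 Monge mapping and barycenter

The Monge mapping from $\mathcal N(0,X)$ to $\mathcal N(0,Q)$ is the positive definite solution $T$ of $TXT=Q$, namely
$$\mathsf M(X,Q)=(QX)^{1/2}X^{-1}.\tag{1}$$
The barycenter $\operatorname{Bar}(Q)$ of positive definite $Q_1,\dots,Q_{n_d}$ is the unique positive definite $X$ for which there are positive definite $T_k$ with
$$T_kXT_k=Q_k,\qquad \langle T_k\rangle=I\tag{2}$$
(Agueh and Carlier, 2011; Bhatia et al., 2019). Equivalently, $X=\langle(X^{1/2}Q_kX^{1/2})^{1/2}\rangle$. Since the square root is operator monotone,
$$Q_k\in\mathcal H[a,b]\ \text{ for all }k\quad\Longrightarrow\quad X\in\mathcal H[a,b],\quad T_k\in\mathcal H[a/b,b/a].\tag{3}$$
The mapping from the target to the barycenter is $\mathcal A(Q)=\mathsf M(Q_0,\operatorname{Bar}(Q))$.

### 2.2 Stationary signals and plug-in alignment

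**Assumption 1.** The signals $\mathbf X_0,\dots,\mathbf X_{n_d}\in\mathbb R^{n_c\times n_\ell}$ are independent, centered, Gaussian and periodic. The columns of $\mathbf X_k$ satisfy $\mathbb E\,x_{s+\ell}x_s^\top=\sum_{j\in\mathbb Z}R_{k,\ell+jn_\ell}$, where, for some $\rho<1$ and all $\omega$,
$$\|R_{k,\ell}\|\le\gamma\rho^{|\ell|},\qquad Q_k(\omega):=\sum_{\ell\in\mathbb Z}R_{k,\ell}e^{-\mathrm i\ell\omega}\in\mathcal H[1,\kappa].$$
The signals are *white* if $R_{k,\ell}=0$ for $\ell\neq0$.

The exact Monge mapping $\mathbf A$ is the circular filter with response $A(\omega)=\mathcal A(Q(\omega))$. The operator norm of a circular filter is the largest norm of its response on $\Omega=(2\pi/n_\ell)\mathbb Z$.

STMA takes a filter size $f\le n_\ell$ and a unit window $w\in\mathbb R^f$. Shifting $w$ by multiples of $\lceil f/2\rceil$ gives $N$ windows, with $n_\ell/(2f)\le N\le2n_\ell/f$. Let $v_1,\dots,v_N\in\mathbb C^{n_\ell}$ be these windows modulated at frequency $\omega$. The Welch estimator is
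$$\widehat Q_k(\omega)=\mathbf X_k\mathbf B\mathbf X_k^\top,\qquad \mathbf B=\frac1N\sum_{s=1}^Nv_sv_s^{\mathsf H},\qquad \operatorname{tr}\mathbf B=1,\quad\|\mathbf B\|\le\frac2N.\tag{4}$$
The estimate $\widehat{\mathbf A}$ is the centered $f$-tap filter whose response equals $\mathcal A(\widehat Q(\omega))$ on $(2\pi/f)\mathbb Z$. SMA is the case $f=1$. If an estimated cross-PSD is singular, as happens when $N<n_c$, the mapping is undefined and its error counts as infinite.

## 3 Monge mapping and barycenter for complex cross-PSDs

The analysis relies on two dimension-free properties in Frobenius norm. For Hermitian matrices, they reflect the strong convexity of the barycenter problem, and projected gradient descent is a known solver (Altschuler et al., 2021). We also need them for non-Hermitian matrices.

**Lemma 2 (Linearization).** *Let $(X,T_k)$ solve (2) with $Q_k\in\mathcal H[\frac12,2\kappa]$. For any complex matrices $E_k$, the system*
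$$\dot T_kXT_k+T_k\dot XT_k+T_kX\dot T_k=E_k,\qquad\langle\dot T_k\rangle=0$$
*has a unique solution $\mathcal S(E)=(\dot X,\dot T_k)$. Moreover, $\|\mathcal S(E)\|_F\le C\|E\|_F$ and $\|\dot T_k\|_4\le C(\|\dot X\|_4+\|E_k\|_4)$.*

Consider the convex set
$$\mathcal T=\{H+\mathrm iH':\ H\in\mathcal H[\tfrac14,4\kappa],\ H'\in\mathcal H[-r_0,r_0]\}.$$
The Frobenius projection onto $\mathcal T$, written $\operatorname{clip}$, clips the eigenvalues of $H$ and $H'$. We extend (1) using the principal square root.

**Lemma 3 (Complex barycenter).** *There are $r_0,s_0>0$, depending only on $\kappa$, such that the following hold.*

*(a) $\mathsf M$ is defined on $\mathcal T^2$ and is $C$-Lipschitz there, in both operator and Frobenius norm.*

*(b) For $Q\in\mathcal T^{n_d}$, the map*
$$X\mapsto\operatorname{clip}\big(X-s_0(I-\langle\mathsf M(X,Q_k)\rangle)\big)\tag{5}$$
*contracts $\mathcal T$ by a factor $1-c$ in Frobenius norm. Its fixed point, still written $\operatorname{Bar}(Q)$, is $C$-Lipschitz in $Q$ for this norm. It is the barycenter when the $Q_k$ are Hermitian.*

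*(c) Let complex matrices $(X,T_k)$, with $\langle T_k\rangle=I$, lie within operator distance $c$ of the solution of (2) for some inputs in $\mathcal H[\frac12,2\kappa]$. Then, for every $Q'\in\mathcal T^{n_d}$,*
$$\|\operatorname{Bar}(Q')-X\|_F\le C\max_k\|Q'_k-T_kXT_k\|_F.$$

In particular, $\mathcal A$ extends to inputs in $\mathcal T$, and
$$\|\mathcal A(Q)-\mathcal A(Q')\|\le C\sqrt{n_c}\,\|Q-Q'\|.\tag{6}$$

## 4 Multi-source alignment on the exact barycenter

### 4.1 Complex-weighted Monge Alignment algorithm

**Lemma 4 (Complex weights).** *Define $c_1,\dots,c_J\in\mathbb C$ by $\prod_{i=1}^J(1+c_iz)=\sum_{j=0}^Jz^j/j!$. Then $\sum_ic_i=1$ and $|c_i|\le6/J$. If $\Delta_1,\dots,\Delta_J$ are i.i.d. centered complex random vectors with finite moments, then*
$$\mathbb E\,P\Big(\sum_ic_i\Delta_i\Big)=0$$
*for every homogeneous holomorphic polynomial $P$ of degree between $1$ and $J$.*

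**Cross-PSD computation.** Set $J=\lceil\log_2(2n_c)\rceil$ and choose a maximal lag $b\ge0$. Cut each signal into $J$ consecutive segments of length $\lfloor n_\ell/J\rfloor$. Let $I_i$ be the $i$-th segment without its first $2b$ and last $b$ times. For each domain, compute
$$\widetilde Q_k(\omega)=\sum_{i=1}^J\frac{c_i}{|I_i|}\sum_{s\in I_i}\sum_{|\ell|\le b}e^{-\mathrm i\ell\omega}x_{s+\ell}x_s^\top.\tag{7}$$

**Train-time.** For each $\omega\in\Omega$, clip the source estimates and compute their barycenter by iterating (5).

**Test-time.** Clip the target estimate and form the circular filter with response $\mathcal A(\operatorname{clip}\widetilde Q(\omega))$. Its entrywise real part is the CMA mapping $\widetilde{\mathbf A}$. This step needs only the target signal and the stored complex barycenter.

### 4.2 Computational aspects

By Lemma 3, $C\log n_\ell$ iterations give accuracy $1/n_\ell$ when $n_\ell\ge n_c$. For each frequency, an iteration costs $O(n_d)$ square roots or eigendecompositions of size $n_c$. When $b=0$, one frequency suffices.

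### 4.3 Lower bounds and concentration bounds

Throughout, $\delta\in(0,\frac12)$ and $\zeta=\log(2n_dn_\ell/\delta)$.

**Theorem 5 (SMA and STMA lower bounds).** *For every $\varepsilon\in(0,\frac12)$ there are $\kappa,c,n_0>0$, depending only on $\varepsilon$ and $\delta$, such that the following hold for all $n_c\ge n_0$, with $n_d=6$, $\gamma=2\kappa$ and $\rho=\frac12$.*

*(a) If $n_\ell\le n_c^{3/2-\varepsilon}$, there are white signals satisfying Assumption 1 for which SMA has $\|\widehat{\mathbf A}-\mathbf A\|\ge c$ with probability at least $1-\delta$.*

*(b) If $n_\ell\le n_c^{2-\varepsilon}$, then for every filter size and every window there are signals satisfying Assumption 1 for which STMA has $\|\widehat{\mathbf A}-\mathbf A\|\ge c$ with probability at least $1-\delta$.*

Thus the mapping can remain wrong while every covariance is estimated with polynomially small error. The proof arranges some of the channels on a binary tree. The remaining channels create a bias of order $n_c/N$, which the barycenter amplifies by almost $\sqrt2$ per level from the leaves to the root. The same tree forces $f$ to be almost $\sqrt{n_c}$. Multiplying the requirements on $N$ and $f$ gives the exponent $2$.

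**Theorem 6 (SMA and STMA concentration bounds).** *Under Assumption 1, each of the following holds with probability at least $1-\delta$, provided that $\eta\le c$.*

*(a) For white signals and $\eta^2=(n_c+\log(n_d/\delta))/n_\ell$, SMA satisfies*
$$\|\widehat{\mathbf A}-\mathbf A\|\le C\big(\eta+\sqrt{n_c}\,\eta^2\big).$$

*(b) For a rectangular or Hann window and $\eta^2=(n_c+\zeta)f/n_\ell$, STMA satisfies*
$$\|\widehat{\mathbf A}-\mathbf A\|\le C\log(2f)\Big(\eta+\sqrt{n_c}\,\eta^2+\frac{\sqrt{n_c}}f\Big).$$

For fixed $n_d$ and $\delta$, the first bound vanishes when $n_\ell\gg n_c^{3/2}$. The second vanishes when $n_\ell\ge n_c^{2+\varepsilon}\to\infty$ and $f\asymp\sqrt{n_\ell/n_c}$. The exponents in Theorem 5 are therefore optimal.

**Theorem 7 (CMA concentration bound).** *Under Assumption 1, consider either of the following settings, where $C_0$ is a large enough constant:*

*(a) white signals, $b=0$ and $\eta^2=(n_c+\log(n_d/\delta))/n_\ell$;*

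*(b) general signals, $b=\lceil C_0\zeta\rceil$ and $\eta^2=(n_c+\zeta)\zeta/n_\ell$.*

*If $\eta\le c$, then with probability at least $1-\delta$,*
$$\|\widetilde{\mathbf A}-\mathbf A\|\le C\eta.$$

For fixed $\kappa>1$, no estimator improves on the rate $\sqrt{n_c/n_\ell}$. Indeed, with identity sources the mapping is $Q_0^{-1/2}$, and this is the minimax rate for estimating $Q_0$ (Cai et al., 2015).

## 5 Conclusions

Iterating the barycenter to convergence raises the worst-case sample complexity of Monge Alignment from exponent $1$ to exponent $3/2$ for SMA and $2$ for STMA. Complex weights bring it back to $1$.

The lower bounds use specially designed covariances, whose condition number depends on $\varepsilon$, and a filter size fixed in advance. They concern the operator-norm error of the mapping. They do not show that classification accuracy suffers on typical biosignals.

## References

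- M. Agueh, G. Carlier. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.*, 2011.
- J. Altschuler, S. Chewi, P. Gerber, A. Stromme. Averaging on the Bures-Wasserstein manifold: dimension-free convergence of gradient descent. *NeurIPS*, 2021.
- R. Bhatia, T. Jain, Y. Lim. On the Bures–Wasserstein distance between positive definite matrices. *Expo. Math.*, 2019.
- T. Cai, Z. Ma, Y. Wu. Optimal estimation and rank detection for sparse spiked covariance matrices. *Probab. Theory Related Fields*, 2015.
- R. Flamary, K. Lounici, A. Ferrari. Concentration bounds for linear Monge mapping estimation and optimal transport domain adaptation. arXiv:1905.10155, 2019.
- T. Gnassounou, R. Flamary, A. Gramfort. Convolutional Monge Mapping Normalization for learning on sleep data. arXiv:2305.18831, 2023.
- T. Gnassounou, A. Collas, R. Flamary, K. Lounici, A. Gramfort. Multi-source and test-time domain adaptation on multivariate signals using spatio-temporal Monge alignment. arXiv:2407.14303, 2024.
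- S. Kim, V. Mer, M. Pálfia. On the Wasserstein barycenter of positive definite operators. arXiv:2607.29142, 2026.
- V. Koltchinskii, M. Zhilova. Estimation of smooth functionals in normal models: bias reduction and asymptotic efficiency. *Ann. Statist.*, 2021.
- A. Kroshnin, V. Spokoiny, A. Suvorikova. Statistical inference for Bures–Wasserstein barycenters. *Ann. Appl. Probab.*, 2021.
- A. Lodhia, K. Levin, E. Levina. Matrix means and a novel high-dimensional shrinkage phenomenon. arXiv:1910.07434, 2019.
- B. Magajna. Sums of products of positive operators and spectra of Lüders operators. arXiv:1108.4105, 2011.
- G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.
- L. Santoro, V. Panaretos. Large sample theory for Bures-Wasserstein barycentres. arXiv:2305.15592, 2023.
- L. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*, 1989.
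- G. Szegő. Über eine Eigenschaft der Exponentialreihe. *Sitzungsber. Berl. Math. Ges.*, 1924.

## 6 Supplementary Materials

We abbreviate $d=n_c$ and $n=n_\ell$. For positive definite $S$, let $\Gamma_S(E)=\int_0^\infty e^{-uS}Ee^{-uS}\,du$. This is the solution $Z$ of $SZ+ZS=E$. The map $\Gamma_S$ has norm at most $1/(2\lambda_{\min}(S))$ for every Schatten norm.

### 6.1 Proof of Lemma 2: linearization

Put $S_k=X^{1/2}T_kX^{1/2}$, $Z_k=X^{1/2}\dot T_kX^{1/2}$ and $H=X^{-1/2}\dot XX^{-1/2}$. The $k$-th equation becomes
$$Z_k=\Gamma_{S_k}(X^{1/2}E_kX^{1/2})-\Gamma_{S_k}(S_kHS_k),\tag{8}$$
which gives the Schatten-4 bound.

In an eigenbasis of $S_k$, with eigenvalues $s_i$, the map $H\mapsto\Gamma_{S_k}(S_kHS_k)$ multiplies entries by $s_is_j/(s_i+s_j)\in[c,C]$. It is therefore self-adjoint for the Frobenius inner product, with spectrum in $[c,C]$, and so is its average over $k$. Hence $\langle Z_k\rangle=0$ determines $H$ uniquely, and $\|H\|_F\le C\|E\|_F$. Equation (8) then bounds $\|\dot T_k\|_F$. ∎

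### 6.2 Proof of Lemma 3: complex barycenter

(a) Fix a contour in the right half-plane around $[1/16,16\kappa^2]$. For Hermitian $X,Q\in\mathcal T$, the matrix $QX$ is similar, through $X^{1/2}$, to a Hermitian matrix with spectrum in this interval. Its resolvent is thus bounded by $C$ on and outside the contour. By a Neumann series, the same holds on $\mathcal T^2$ if $r_0$ is small. Hence
$$\mathsf M(X,Q)=\frac1{2\pi\mathrm i}\oint\sqrt z\,(z-QX)^{-1}dz\;X^{-1}.$$
Differentiating this formula proves (a). It also shows that the derivative, as an operator for the Frobenius norm, changes by at most $Cr_0$ when $X$ and $Q$ are replaced by their Hermitian parts.

(b) Let $\Phi(X)=I-\langle\mathsf M(X,Q_k)\rangle$. At Hermitian points, (8) with $E_k=0$ and $T_k=\mathsf M(X,Q_k)$ gives
$$\operatorname{Re}\operatorname{tr}\big(H^{\mathsf H}D\Phi[H]\big)\ge c\|H\|_F^2\quad\text{for all complex }H.$$
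For small $r_0$ this persists on $\mathcal T$. So $\mathrm{id}-s_0D\Phi$ has norm at most $(1-2cs_0+C^2s_0^2)^{1/2}$, which is below $1$ for small $s_0$. Since $\mathcal T$ is convex and $\operatorname{clip}$ is nonexpansive, (5) is a contraction. It is Lipschitz in $Q$, so its fixed point is too. For Hermitian inputs, the barycenter lies in $\mathcal T$ by (3) and is a zero of $\Phi$.

(c) For small $c$, the matrices $X$ and $T_kXT_k$ lie in $\mathcal T$. By the same resolvent argument, $T_kX$ has its spectrum in the right half-plane. Thus
$$\mathsf M(X,T_kXT_k)=((T_kX)^2)^{1/2}X^{-1}=T_k.$$
It follows that $X=\operatorname{Bar}((T_kXT_k)_k)$, and (b) applies. ∎

### 6.3 Proof of Lemma 4: complex weights

For $|z|\le J/6$,
$$\Big|\sum_{j>J}\frac{z^j}{j!}\Big|\le2(e/6)^{J+1}<e^{-J/6}\le|e^z|.$$
So the truncated exponential has no zero in this disc, and $|c_i|\le6/J$.

Taking logarithms gives $\sum_i\log(1+c_iz)=z+O(z^{J+1})$. Hence $\sum_ic_i=1$ and $\sum_ic_i^j=0$ for $2\le j\le J$.

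A joint cumulant of order $j$ of the coordinates of $\sum_ic_i\Delta_i$ is $\sum_ic_i^j$ times the corresponding cumulant of $\Delta_1$. These cumulants therefore vanish for $2\le j\le J$, and for $j=1$ by centering. All joint moments of these orders vanish as well. ∎

### 6.4 A Gaussian moment bound

Let $F$ be a polynomial in a standard Gaussian vector $g$, with values in tuples of at most $n_d+1$ complex $d\times d$ matrices. Write
$$\|F\|_{L^q}=(\mathbb E\|F\|^q)^{1/q},\qquad|\nabla F|=\sup_{\|v\|_2=1}\|\partial_vF\|_F.$$

**Lemma 8.** *Let $p\ge d+\log n_d$.*

*(a) For $1\le q\le p$, we have $\|F-\mathbb EF\|_{L^q}\le C\sqrt p\,\big\||\nabla F|\big\|_{L^q}$.*

*(b) Let $F_k=\mathbf X_k\mathbf B\mathbf X_k^\top$, where $\operatorname{vec}\mathbf X_k=\boldsymbol\Sigma_k^{1/2}g_k$ and $\|\boldsymbol\Sigma_k\|\le2\kappa$. If $\|\mathbf B\|+\|\mathbf B\|_F^2\le C/N$ and $p\le CN$, then $\big\||\nabla F|\big\|_{L^p}\le C/\sqrt N$.*

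*Proof.* (a) The Maurey–Pisier inequality (Pisier, 1986, Theorem 2.2) states that, for any norm and any $q\ge1$,
$$\|F-\mathbb EF\|_{L^q}\le\tfrac\pi2\|\partial_{g'}F(g)\|_{L^q},$$
where $g'$ is an independent copy of $g$. Given $g$ and unit vectors $u,v$, the variable $u^{\mathsf H}(\partial_{g'}F_k)v$ is centered Gaussian with variance at most $|\nabla F|^2$. The operator norm is at most twice the maximum of these variables over a $\frac14$-net of size $9^{2d}$. A union bound over $u,v,k$ shows that the conditional $L^q$ norm is at most $C\sqrt p\,|\nabla F|$.

(b) We have $|\nabla F|\le C\max_k(\|\mathbf X_k\mathbf B\|+\|\mathbf X_k\mathbf B^\top\|)$. By Jensen's inequality, the moments only increase if $\mathbf X_k$ is replaced by $\sqrt{2\kappa}$ times a standard Gaussian matrix. Chevet's inequality and Gaussian concentration then bound each term in $L^p$ by $C(\|\mathbf B\|_F+\sqrt p\,\|\mathbf B\|)$. The maximum over $k$ costs a factor $(n_d+1)^{1/p}\le e$. ∎

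In particular, let $g_i\sim\mathcal N(0,I_d)$ be independent, with $\sum_i\lambda_i=1$, $0\le\lambda_i\le C/N$ and $d\le N$. Markov's inequality gives
$$\Big\|\sum_i\lambda_ig_ig_i^\top-I\Big\|\le C\sqrt{d/N}\quad\text{with probability at least }1-e^{-d}.\tag{9}$$

### 6.5 Proof of Theorem 5: SMA and STMA lower bounds

In this subsection, constants depend only on $\varepsilon$. All covariances will have spectra in a fixed interval $[c,C]$. Multiplying them by a common constant places them in $\mathcal H[1,\kappa]$ and leaves the mappings unchanged, so Lemmas 2 and 3 apply. Set
$$\alpha=\tfrac12-\tfrac\varepsilon8>\tfrac13,\qquad\Lambda=2^\alpha.$$

#### 6.5.1 Six domains on a tree

Index $m=2^{L+1}-1$ channels by the binary tree of depth $L$. Color the edges with three colors so that adjacent edges differ. Put $a_1=\sqrt2-1$ and $a_2=1-a_1$.

A domain $k$ is a color together with a sign. The matrix $\Pi_k$ is block diagonal. On each edge (parent, child) of that color, its block is the projection
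$$\begin{pmatrix}a_1&\pm\sqrt{a_1a_2}\\ \pm\sqrt{a_1a_2}&a_2\end{pmatrix}.$$
A vertex missed by the color is either the root, which gets the entry $a_2$, or a leaf, which gets $a_1$. Then $\langle\Pi_k\rangle=\frac{2a_1+a_2}3I=\frac{\sqrt2}3I$. For $\mu\in(0,1)$, let
$$T_k=\mu I+(\mu'-\mu)\Pi_k,\qquad\mu'=\mu+\tfrac3{\sqrt2}(1-\mu).$$
We have $\langle T_k\rangle=I$, so the matrices $T_k^2$ have barycenter $I$. By (8), the linearization at this point is $\dot X=\mathcal K^{-1}\mathcal G(E)$, where
$$\mathcal K(H)=2\langle\Gamma_{T_k}(T_kHT_k)\rangle,\qquad\mathcal G(E)=2\langle\Gamma_{T_k}(E_k)\rangle.$$

The number $\beta=\frac{a_1a_2(\mu'-\mu)^2}{3(\mu'+\mu)}$ tends to $1/(3+2\sqrt2)$ as $\mu\to0$, and to $0$ as $\mu\to1$. Since $\sigma:=\Lambda+2/\Lambda>2\sqrt2$, we can fix $\mu$ so that $\beta=1/(3+\sigma)$.

Call a matrix *radial* if it is diagonal and its entries depend only on the level. Call a family indexed by $k$ *patterned* if it has the block structure of $\Pi_k$, with edge blocks $\left(\begin{smallmatrix}e_1&\pm e_2\\ \pm e_3&e_4\end{smallmatrix}\right)$, where the $e_i$ and the scalar blocks depend only on the level.

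Patterned families are closed under sums, products, transposes, inverses and limits, hence also under $\Gamma_{T_k}$. They include the constant radial families, and their averages are radial. In particular, $\Theta=\langle T_k^{-1}\rangle$ is radial.

**Lemma 9 (Amplification).** *For radial $G$, we have $\|\mathcal K^{-1}G\|_4\le C\Lambda^L\|G\|$. For large $L$, the root entry of $\mathcal K^{-1}\Theta$ has modulus at least $c\Lambda^L$.*

*Proof.* On an edge block, with $\Pi^\perp=I-\Pi$,
$$2\Gamma_T(THT)=\mu'\,\Pi H\Pi+\tfrac{2\mu\mu'}{\mu+\mu'}(\Pi H\Pi^\perp+\Pi^\perp H\Pi)+\mu\,\Pi^\perp H\Pi^\perp.$$
For diagonal $H$, the entry at one endpoint therefore contributes to the other endpoint with coefficient $3\beta$. Each edge belongs to two of the six domains, and $\mathcal K(I)=I$. So on radial matrices with entries $h_0,\dots,h_L$,
$$(\mathcal Kh)_j=\beta(h_{j-1}+\sigma h_j+2h_{j+1}),\qquad h_{-1}:=h_0,\quad h_{L+1}:=h_L.\tag{10}$$

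Write $\Lambda=\sqrt2e^{-\theta}$, with $\theta>0$. The substitution $h_j=(-\sqrt2)^{-j}y_j$ turns $\mathcal K$ into $\sqrt2\beta\,\mathsf J$. Here $\mathsf J$ is tridiagonal, with off-diagonal entries $-1$. Its diagonal entries equal $2\cosh\theta$, except for larger constants at $0$ and $L$. Comparison with the Green function on $\mathbb Z$, by the maximum principle, gives
$$0\le(\mathsf J^{-1})_{ji}\le\frac{e^{-\theta|i-j|}}{2\sinh\theta}.$$
Therefore
$$|(\mathcal K^{-1}G)_j|\le C\|G\|\sum_{i\le L}2^{(i-j)/2}e^{-\theta|i-j|}\le C\Lambda^{L-j}\|G\|.$$
Level $j$ has $2^j$ vertices and $\Lambda^4>2$, which proves the first claim.

The last column $y$ of $\mathsf J^{-1}$ solves the homogeneous equations in rows $0,\dots,L-1$. So it is a combination of $e^{\theta j}$ and $e^{-\theta j}$ with coefficients $O(y_0)$. Row $L$ gives $1\le Cy_L\le Ce^{\theta L}y_0$. Thus $\mathcal K^{-1}$ sends the indicator of the leaves to a matrix whose root entry has modulus at least $c\Lambda^L$. It sends $I$ and the indicator of the root to matrices with bounded root entry.

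The matrix $\Theta$ is constant on levels $1,\dots,L-1$. It is therefore a combination of these three matrices, with coefficients independent of $L$. The coefficient of the leaves is
$$\frac23\Big(\frac1{a_1\mu'+a_2\mu}-\frac{a_1}{\mu'}-\frac{a_2}\mu\Big),$$
which is nonzero by strict convexity. ∎

**Remark 10.** On the infinite tree, the solution of $\mathcal Kh=0$ with $h_0=1$ is a combination of $(-1/\Lambda)^j$ and $(-\Lambda/2)^j$, so it is bounded. Hence the derivative used in the proof of Theorem 3.16 of Kim et al. (2026) need not be injective on bounded operators. Magajna (2011) found the analogous loss of positivity for general elementary operators.

We will use the following observation twice. If $(\dot X,\dot T_k)=\mathcal S(E)$ and $\|\dot X\|_4+\|E\|_4\le Ct\le1$, then Lemma 2 and the inequality $\|YZ\|_F\le\|Y\|_4\|Z\|_4$ give
$$\|\dot T_k\|_4\le Ct,\qquad\big\|(T_k+\dot T_k)(I+\dot X)(T_k+\dot T_k)-T_k^2-E_k\big\|_F\le Ct^2.\tag{11}$$

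#### 6.5.2 Short filters fail

**Lemma 11.** *For large $d$ and $n\ge d$, there are signals with $R_{k,\ell}=0$ for $|\ell|>1$ such that every centered $f$-tap filter with $f\le d^{1/2-\varepsilon/4}$ is at distance at least $c$ from $\mathbf A$.*

*Proof.* Take the largest $L$ with $m\le d$, and set
$$Q_0=I_d,\qquad Q_k(\omega)=\big(T_k^2+\tfrac{\mu^2}2\cos(\omega)I_m\big)\oplus I_{d-m}.$$
Then $A(\omega)=\operatorname{Bar}(Q(\omega))^{1/2}$ and $A(\pi/2)=I$.

Let $E_k=t\Lambda^{-L}I_m$, so that $\mathcal G(E)=t\Lambda^{-L}\Theta$ and $\|E\|_4\le Ct$. By Lemma 9, (11) and Lemma 3(c), adding $E_k$ moves the root entry of the barycenter by at least $ct-Ct^2$. Fix a small $t$. We obtain $\omega'$ with
$$|\omega'-\pi/2|\le Cd^{-\alpha},\qquad\|A(\omega')-A(\pi/2)\|\ge c.$$
By (6), $A$ is $C\sqrt d$-Lipschitz. Since $n\ge d$, we may round both frequencies to $\Omega$. This gives two points of $\Omega$, at distance $O(d^{-\alpha})$, where the values of $A$ differ by at least some constant $c_1>0$.

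Suppose that a trigonometric polynomial $B$ of degree at most $f$ is within $c_1/4$ of $A$ on $\Omega$. Bernstein's inequality states that $\sup\|B'\|\le f\sup\|B\|$. It first gives $\sup\|B\|\le C+(\pi f/n)\sup\|B\|$, so $\sup\|B\|\le C$. It then gives $c_1/2\le Cfd^{-\alpha}\le Cd^{-\varepsilon/8}$, which is false for large $d$. ∎

#### 6.5.3 Too few windows fail

**Proposition 12.** *There are $x,c>0$ with the following property. Consider any sequence of dimensions $d$ and weights $\lambda_1,\dots,\lambda_N\in[0,2/N]$ summing to one, such that*
$$N/d\to\infty,\qquad N\le d^{(3-\varepsilon)/2}.$$
*Let $W_k$ be independent copies of $\sum_i\lambda_ig_ig_i^\top$. For a suitable depth $L$, the matrices*
$$\Sigma_k=T_k^2\oplus xI_{d-m},\qquad\widehat\Sigma_k=\Sigma_k^{1/2}W_k\Sigma_k^{1/2}$$
*satisfy $\|\operatorname{Bar}(\widehat\Sigma)-\operatorname{Bar}(\Sigma)\|\ge c$ with probability tending to one.*

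*Proof.* The population barycenter is $I\oplus xI$. We construct an approximate solution of (2) for $\widehat\Sigma$ and apply Lemma 3(c).

**Step 1: the bias.** Define
$$M_k=(T_k+xI)^{-1}T_k,\qquad Y_k=\langle M_l\rangle^{-1}M_k,\qquad V=\tfrac16\langle Y_lY_l^\top\rangle,$$
$$D_k=xT_k(\tfrac16Y_k-V)M_k+xM_k(\tfrac16Y_k^\top-V)T_k+x^2M_k\big(I-\tfrac16(Y_k+Y_k^\top)+V\big)M_k.$$
The family $D$ is patterned, so $\mathcal G(D)$ is radial. As $x\to0$, uniformly in $L$ and in operator norm,
$$M_k=I-xT_k^{-1}+O(x^2),\qquad Y_k=I+x(\Theta-T_k^{-1})+O(x^2),\qquad V=\tfrac16I+O(x^2).$$
It follows that
$$D_k=x^2\big(\tfrac12I+\tfrac16(T_k\Theta+\Theta T_k)\big)+O(x^3),\qquad\mathcal G(D)=\tfrac56x^2\Theta+O(x^3).$$
By Lemma 9, we can fix $x$ so small that, for large $L$,
$$\|\mathcal K^{-1}\mathcal G(D)\|_4\le C\Lambda^L,\qquad|(\mathcal K^{-1}\mathcal G(D))_{\rm root}|\ge c\Lambda^L.\tag{12}$$

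**Step 2: the scales.** Let $t>0$ be small and fixed. The constants $c,C$ below do not depend on it. Choose $L$ with $\Lambda^L\le tN/d<\Lambda^{L+1}$, and put
$$\eta=\sqrt{d/N},\qquad\nu=\sqrt{m/d},\qquad\varrho=\sqrt m\,\eta^2(\eta+\nu),\qquad\vartheta=(d-m)\sum_i\lambda_i^2.$$
For fixed $t$, we have $m\to\infty$ and $\eta^2\asymp m^{-\alpha}$. Since $\alpha>1/3$, we get $\sqrt m\,\eta^3\to0$. Also
$$\sqrt m\,\eta^2\nu\asymp\frac{m^{1-\alpha}}{\sqrt d}=O\Big(d^{\frac{1-\varepsilon}2\cdot\frac{4+\varepsilon}{4-\varepsilon}-\frac12}\Big)\to0.$$
Thus $\varrho\to0$, and $\nu\to0$ because $1-\alpha>1/2$. Finally, $\sum_i\lambda_i^2\in[1/N,2/N]$, so eventually $\vartheta\Lambda^L\in[t/4,2t]$.

**Step 3: the noise.** Write
$$W_k=\begin{pmatrix}I+F_k&G_k\\G_k^\top&W_k'\end{pmatrix},\qquad\widehat\Sigma_k=\begin{pmatrix}T_k^2+T_kF_kT_k&\sqrt x\,T_kG_k\\ \sqrt x\,G_k^\top T_k&xW_k'\end{pmatrix}.$$
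With probability tending to one,
$$\|W_k-I\|\le C\eta,\qquad\|F\|+\|\mathcal S((T_kF_kT_k)_k)\|\le C\eta\nu,\tag{13}$$
$$\|G_kG_l^\top-\vartheta\,\mathbf 1_{k=l}I\|\le C\eta^2(\eta+\nu).\tag{14}$$
The bounds (13) follow from (9) and from Lemmas 2 and 8 in dimension $m$.

For (14), condition on the last $d-m$ coordinates $g_i'$ of all samples. The rows of $G_k$ are then independent Gaussian vectors with covariance $\sum_i\lambda_i^2g_i'g_i'^\top$. By (9), this covariance equals $(\sum_i\lambda_i^2)(I+O(\eta))$. After whitening, the six matrices stack into a standard Gaussian matrix of size $6m\times(d-m)$. Its normalized row Gram matrix is $I+O(\nu)$, again by (9). This proves (14).

We work on the event where (13) and (14) hold.

**Step 4: the approximate solution.** Let $(X',T_k')$ solve (2) for the inputs $xW_k'$. By (3), $X'=xI+O(\eta)$ and $T_k'=I+O(\eta)$.

For the off-diagonal block, consider the system
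$$T_k\tau_k+T_k\xi T_k'+\tau_kX'T_k'=\sqrt x\,T_kG_k,\qquad\langle\tau_k\rangle=0.\tag{15}$$
Its linear part is an $O(\eta)$ perturbation, in operator norm, of $(\xi,\tau)\mapsto((T_k+xI)\tau_k+T_k\xi)_k$. The latter map is inverted by bounded left multiplications, and for our right-hand side it gives
$$\xi^0=\sqrt x\,\langle Y_kG_k\rangle,\qquad\tau_k^0=M_k(\sqrt x\,G_k-\xi^0).$$
By a Neumann series, (15) has a solution of norm $O(\eta)$ within $O(\eta^2)$ of $(\xi^0,\tau^0)$. Substituting (14) yields
$$\|T_k\xi\tau_k^\top+\tau_k\xi^\top T_k+x\tau_k\tau_k^\top-\vartheta D_k\|\le C\eta^2(\eta+\nu).\tag{16}$$

For the tree block, put $E_k=T_kF_kT_k-\vartheta D_k$ and $(\dot X,\dot T_k)=\mathcal S(E)$. We have $\|E\|_F\le C\varrho/\eta$ and $\|E\|_4\le Cm^{1/4}\eta(\eta+\nu)\to0$. Lemma 2, (12) and (13) give, eventually,
$$\|\mathcal S(E)\|_F\le C\varrho/\eta,\qquad\|\dot X\|_4\le Ct,\qquad|\dot X_{\rm root}|\ge ct.\tag{17}$$

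For the last block, put $\Xi_k=\tau_k^\top\tau_k+\tau_k^\top\xi+\xi^\top\tau_k$ and
$$X''=X'-\langle\Xi_l\rangle,\qquad T_k''=T_k'-\frac{\Xi_k-\langle\Xi_l\rangle}{2x}.$$
These corrections have operator norm $O(\eta^2)$ and Frobenius norm $O(\sqrt m\,\eta^2)$. Expanding the product,
$$\|T_k''X''T_k''-xW_k'+\Xi_k\|_F\le C\sqrt m\,\eta^3.\tag{18}$$

Finally, with $T_k^+=T_k+\dot T_k$ and $X^+=I+\dot X$, set
$$\widetilde T_k=\begin{pmatrix}T_k^+&\tau_k\\ \tau_k^\top&T_k''\end{pmatrix},\qquad\widetilde X=\begin{pmatrix}X^+&\xi\\ \xi^\top&X''\end{pmatrix}.$$
Then $\langle\widetilde T_k\rangle=I$, and these matrices are within operator distance $Ct+o(1)$ of the population solution.

**Step 5: the residual.** Omitting the index $k$, the blocks of $\widetilde T\widetilde X\widetilde T$ are
$$\begin{aligned}
(1,1):&\quad T^+X^+T^++T^+\xi\tau^\top+\tau\xi^\top T^++\tau X''\tau^\top,\\
(1,2):&\quad T^+X^+\tau+T^+\xi T''+\tau X''T''+\tau\xi^\top\tau,\\
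(2,2):&\quad T''X''T''+\tau^\top X^+\tau+\tau^\top\xi T''+T''\xi^\top\tau.
\end{aligned}$$
We compare them with the blocks of $\widehat\Sigma_k$ in Frobenius norm.

- In block $(1,1)$, the terms $\vartheta D_k$ in (11) and (16) cancel. With (17), the error is $O(t^2+\varrho)$.
- In block $(1,2)$, equation (15) leaves three kinds of terms. Those containing $\dot T$ or $\dot X$ are $O(\eta\cdot\varrho/\eta)$. Those containing $T''-T'$ or $X''-X'$ are $O(\sqrt m\,\eta^3)$. So is $\tau\xi^\top\tau$.
- In block $(2,2)$, the terms $\Xi_k$ cancel by (18). The remaining terms $\tau^\top\dot X\tau$, $\tau^\top\xi(T''-I)$ and $(T''-I)\xi^\top\tau$ are $O(\varrho)$.

Lemma 3(c) now gives $\|\operatorname{Bar}(\widehat\Sigma)-\widetilde X\|_F\le C(t^2+\varrho)$. By (17), the root entry of $\operatorname{Bar}(\widehat\Sigma)$ differs from $1$ by at least $ct-Ct^2-o(1)$. Choosing $t$ small finishes the proof. ∎

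#### 6.5.4 End of the proof

We may assume $N\ge d$, and hence $n\ge d$, since the error is otherwise infinite.

Suppose first that $N\le d^{(3-\varepsilon)/2}$. For white signals, diagonalizing $\mathbf B$ in (4) at $\omega=0$ shows that $\widehat Q_k(0)$ has the law of $\widehat\Sigma_k$ in Proposition 12. The estimated response satisfies
$$\widehat A(0)\,\widehat Q_0(0)\,\widehat A(0)=\operatorname{Bar}(\widehat Q(0)).\tag{19}$$

Take the sources of Proposition 12 and the target covariance $I\oplus xI$, so that $\mathbf A=I$. Along any sequence with $N/d\to\infty$, the target estimate is consistent by (9). Then (19) forces $\|\widehat A(0)-I\|\ge c$ with probability tending to one. Consequently there is $K=K(\varepsilon,\delta)$ such that this probability is at least $1-\delta$ whenever $N\ge Kd$.

If $d\le N<Kd$, take all covariances equal to $I$. Condition on the sources and on the first coordinates of the target samples. The off-diagonal part of the first column of $\widehat Q_0(0)$ is then an isotropic Gaussian vector. Its coordinates have variance $\sum_i\lambda_i^2g_{i1}^2$, which exceeds $1/(2N)$ with probability tending to one. Hence
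$$\|\widehat Q_0(0)-\operatorname{Bar}(\widehat Q(0))\|\ge c\sqrt{d/N}$$
with probability tending to one as $d\to\infty$. Since $\|\widehat Q_0(0)\|\le C$ by (9), equation (19) gives $\|\widehat A(0)-I\|\ge c/\sqrt K$.

This proves (a), where $N=n$. For (b), Lemma 11 applies if $f\le d^{1/2-\varepsilon/4}$. Otherwise
$$N\le2n/f\le2d^{3/2-3\varepsilon/4}\le d^{(3-\varepsilon)/2}$$
for large $d$, and the preceding argument applies. ∎

### 6.6 Proofs of Theorems 6 and 7: concentration bounds

#### 6.6.1 Expansion to order $J$

**Proposition 13.** *Let $\widetilde Q=(\widetilde Q_0,\dots,\widetilde Q_{n_d})$ be a polynomial in a standard Gaussian vector, with means $Q_k\in\mathcal H[\frac12,2\kappa]$, and let $\Delta=\widetilde Q-Q$. Let $J\ge1$ and $p\ge\max(J,d+\log n_d)$. Assume that:*

1. *every homogeneous holomorphic polynomial in $\Delta$ of degree between $1$ and $J$ has mean zero;*
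2. *$\sqrt p\,\big\||\nabla\Delta|\big\|_{L^p}\le\eta\le c$.*

*Then, with probability at least $1-(J+1)e^{-p}$, all $\widetilde Q_k$ lie in $\mathcal T$ and*
$$\|\mathcal A(\widetilde Q)-\mathcal A(Q)\|\le C\eta+\sqrt d\,(C\eta)^{J+1}.$$
*The constants do not depend on $J$.*

*Proof.* We solve (2) for the inputs $Q+z\Delta$ as a formal power series $\sum_jz^jU^{(j)}$, with $U^{(j)}=(X^{(j)},T_k^{(j)})$. The term $U^{(0)}$ is the solution for $Q$, the next term is $U^{(1)}=\mathcal S(\Delta)$, and for $j\ge2$,
$$U^{(j)}=-\mathcal S\Bigg(\sum_{\substack{j_1+j_2+j_3=j\\0\le j_1,j_2,j_3<j}}T_k^{(j_1)}X^{(j_2)}T_k^{(j_3)}\Bigg).\tag{20}$$
Each $U^{(j)}$ is a homogeneous holomorphic polynomial of degree $j$ in $\Delta$. So $\mathbb EU^{(j)}=0$ for $1\le j\le J$. Lemma 8(a) then bounds its operator norm by its Frobenius gradient:
$$\|U^{(j)}\|_{L^{p/j}}\le Cu_j,\qquad u_j:=\sqrt p\,\big\||\nabla U^{(j)}|\big\|_{L^{p/j}}.$$

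Now differentiate (20). The map $\mathcal S$ is deterministic and bounded in Frobenius norm. In each product, we measure the differentiated factor in Frobenius norm and the other factors in operator norm. Hölder's inequality with exponents $p/j_i$ gives
$$u_1\le C_1\eta,\qquad u_j\le C_1\Big(\sum_{j_1+j_2=j}u_{j_1}u_{j_2}+\sum_{j_1+j_2+j_3=j}u_{j_1}u_{j_2}u_{j_3}\Big),$$
where all indices are positive.

The scalar equation $V=C_1(z+V^2+V^3)$ has an analytic solution $V=\sum_{j\ge1}V_jz^j$ near $0$. By induction, $u_j\le V_j\eta^j\le(C\eta)^j$. Apply Markov's inequality in $L^{p/j}$ to $U^{(j)}$, and in $L^p$ to $\Delta$. With the stated probability,
$$\|\Delta\|\le C\eta,\qquad\|U^{(j)}\|\le(C\eta)^j\quad(1\le j\le J).$$

On this event, let $(X,T_k)=\sum_{j=0}^JU^{(j)}$. This tuple is within $C\eta$ of $U^{(0)}$, and $\langle T_k\rangle=I$. Only terms of degree greater than $J$ remain in the residual, so
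$$\|T_kXT_k-\widetilde Q_k\|\le C\sum_{j>J}(j+1)^2(C\eta)^j\le(C'\eta)^{J+1}.$$
Lemma 3(c) gives $\|\operatorname{Bar}(\widetilde Q)-X\|_F\le\sqrt d\,(C\eta)^{J+1}$. Lemma 3(a) transfers the resulting bound on the barycenter to $\mathcal A$. ∎

#### 6.6.2 Proof of Theorem 6: SMA and STMA concentration bounds

By (4), the means of the Welch estimates lie in $\mathcal H[1,\kappa]$, and Lemma 8(b) applies. Proposition 13 with $J=1$ and $p=d+\log(n_d/\delta)$ proves (a).

For (b), take $p=d+\zeta$ and a union bound over the $f$ frequencies. At each of them,
$$\|\mathcal A(\widehat Q)-\mathcal A(\mathbb E\widehat Q)\|\le C(\eta+\sqrt d\,\eta^2).$$
Both windows satisfy $0\le1-\sum_sw_sw_{s+\ell}\le C|\ell|/f$. With Assumption 1 and $f\le n/2$, this gives $\|\mathbb E\widehat Q-Q\|\le C/f$. By (6), this bias contributes at most $C\sqrt d/f$.

It remains to interpolate. Since $A$ is $C\sqrt d$-Lipschitz, Jackson's theorem provides a trigonometric polynomial of degree less than $f/2$ within $C\sqrt d/f$ of $A$. Interpolation at $f$ equispaced points reproduces this polynomial and has Lebesgue constant at most $C\log(2f)$. The bound follows. ∎

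#### 6.6.3 Proof of Theorem 7: CMA concentration bound

In case (b), replace $R_{k,\ell}$ by zero for $|\ell|>b$. Each cross-PSD moves by at most $C\rho^b$, so it stays in $\mathcal H[\frac12,2\kappa]$. The Kullback–Leibler divergence between the two laws of the data is at most
$$C\sum_k\|\boldsymbol\Sigma_k-\boldsymbol\Sigma_k'\|_F^2\le Cn_d\,n\,d\,\rho^{2b}.$$
For large $C_0$, Pinsker's inequality bounds their total variation distance by $\delta/2$. By (6), $\mathbf A$ moves by at most $1/n$. In both cases we may therefore assume that all correlations beyond lag $b$ vanish.

The times used by different segments in (7) are at cyclic distance greater than $b$. So the $J$ unweighted segment estimates are independent and identically distributed, with mean $Q(\omega)$. Lemma 4 gives the first hypothesis of Proposition 13.

Since $J\le d$ and $\eta\le c$, we have $|I_i|\ge n/(4J)$. Write $\widetilde Q_k(\omega)=\mathbf X_k\mathbf B\mathbf X_k^\top$. The entries of $\mathbf B$ have modulus at most $24/n$, and each row and column has at most $2b+1$ nonzero entries. Lemma 8(b), with $N=n/(b+1)$, gives the second hypothesis with $C\eta$ in place of $\eta$. Here $p=d+\log(n_d/\delta)$ in case (a), and $p=d+\zeta$ in case (b).

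For $C\eta\le\frac12$, the choice $J\ge\log_2(2d)$ gives $\sqrt d\,(C\eta)^{J+1}\le C\eta$. In case (a), the estimate does not depend on the frequency, and the failure probability is at most $(J+1)e^{-p}\le\delta$. In case (b), a union bound over $\Omega$ gives failure probability at most $n(J+1)e^{-p}\le\delta/2$. Finally, $\mathbf A$ is real, so taking the real part does not increase the error. ∎
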